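\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Singular Configurations and Global Rigidity\\ of Redundant Pseudorange Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pseudorange is a distance shifted by the difference of two clock biases. Cros, Amblard, Prieur and Da Rocha showed that a generic pseudorange network is rigid exactly when its links split into a distance rigid graph and a connected graph. A moving network does not stay generic, and it may run into a hypersurface of singular configurations, which we call a wall. This paper asks which networks have walls, and answers for $n\ge d+2$ agents in dimension $d\ge3$. If every link is redundant, the splitting criterion, evaluated at the actual positions, is exact outside a set of codimension two. Consequently, all orientations of a rigid graph are free of walls if and only if every link is redundant and a splitting exists outside codimension two. Two applications to global rigidity are given. For a strongly connected graph, global rigidity of generic frameworks is invariant under affine maps, and it is a generic property if there is no wall. Moreover, the union of a globally rigid distance graph without walls and a connected graph has an orientation all of whose generic frameworks are globally rigid.
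\end{abstract}

\section{Introduction}

In a network of unsynchronized agents, the time-of-flight of a one-way signal gives a \emph{pseudorange}. Cros, Amblard, Prieur and Da Rocha \cite{cros} characterized the directed graphs whose pseudoranges determine, locally, the shape of the network and the differences between its clocks. These are the graphs that decompose into a distance rigid graph and a connected graph. The result assumes generic positions, which is reasonable at any one instant.

It says little about a network in motion. Consider a receiver listening to four satellites. When the four lines of sight lie on a circular cone, the Jacobian of the measurements is singular and the dilution of precision is infinite. These geometries have measure zero, but they form a hypersurface, and a trajectory that crosses it still does so after a small perturbation. A fifth satellite leaves only a singular set of codimension two, which almost every trajectory avoids. This suggests the following question. \emph{Which pseudorange networks remain infinitesimally rigid at all times, along almost every trajectory?}

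Counting equations does not answer it, because the maximal minors of an overdetermined Jacobian can have a common factor. This happens for distances: the graph $K_{5,5}$ is redundantly rigid in $\R^3$, and yet it is singular whenever its ten vertices lie on a quadric \cite{bolker}. The singular hypersurfaces of distance frameworks were studied by White and Whiteley \cite{white} through their pure conditions. For pseudoranges, the minors also involve one square root per link and depend on the directions of the arcs.

Singular configurations also bear on uniqueness. Global distance rigidity is a generic property \cite{connelly,ght}. Global pseudorange rigidity is not, already for one receiver \cite{abel,cros}, a case analyzed in detail by Boutin and Kemper \cite{boutin}. It is conjectured in \cite[Conjecture~1]{cros} that a globally rigid distance graph together with a connected graph always gives globally rigid generic frameworks.

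We call a hypersurface of singular configurations a \emph{wall}. For $d\ge3$ and $n\ge d+2$, the contributions are the following.
\begin{enumerate}
\item If every link is redundant, the decomposition criterion of \cite{cros} is exact outside codimension two (Theorem~\ref{th:main}). The remaining walls are thus determined by distance rigidity, and they do not depend on the orientation. This characterizes, in terms of distance rigidity, the graphs all of whose orientations are free of walls (Corollary~\ref{cor:char}).
\item For strongly connected graphs, global rigidity of generic frameworks is affinely invariant. It is a generic property if there is no wall (Theorem~\ref{th:generic}).
\item If the globally rigid distance graph has no wall, the conclusion of the conjecture holds for a suitable orientation (Theorem~\ref{th:orient}). The conjecture for arbitrary orientations is not proved here.
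\end{enumerate}
The main idea is to freeze the positions and vary the metric. The lengths then generate a ring with unique factorization, and a common factor of the minors can be tracked through the metrics of rank one.

Section~\ref{sec:prelim} recalls the background. Section~\ref{sec:sing} introduces walls, and Section~\ref{sec:char} characterizes the graphs that have none. Sections~\ref{sec:global} and~\ref{sec:orient} deal with global rigidity, and Section~\ref{sec:conc} lists what remains open.

\medbreak
\textbf{Notation.} Throughout, $d\ge3$ and the number of agents is $n\ge d+2$. If $w$ is indexed by the agents and $a$ is the arc from $u$ to $v$, then $\Delta_aw=w_v-w_u$. We write $S_D=nd-\binom{d+1}{2}$ and $S_P=S_D+n-1$. Addition and deletion of an element of a set are denoted by $+$ and $-$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Pseudorange frameworks}

Let $\Gamma=(V,E)$ be a simple directed graph. A configuration $p=(x,\beta)$ consists of positions $x\in\cX=(\R^d)^V$ and biases $\beta\in\R^V$. It is \emph{generic} if the coordinates of $x$ are algebraically independent over $\mathbb Q$. The measurement map $\rho$ has the components
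\[
\rho_a(p)=\norm{\Delta_ax}+\Delta_a\beta,\qquad a\in E .
\]
Two configurations are \emph{equivalent} if they have the same image. They are \emph{congruent} if they differ by an isometry and a common shift of the biases. The framework $(\Gamma,p)$ is \emph{globally rigid} if every equivalent configuration is congruent to $p$. It is \emph{infinitesimally rigid} if $d\rho$ has rank $S_P$ at $p$, which depends only on $x$.

A \emph{link} is a pair of agents joined by one arc (\emph{one-way}) or by two (\emph{two-way}). The links form a simple graph $G=(V,L)$. Each link is given a reference direction, that of its arc if it is one-way. We denote by $\tilde\Gamma$ the undirected multigraph underlying $\Gamma$. An \emph{orientation} of $\tilde\Gamma$ is a choice of directions for its one-way links.

A \emph{decomposition} $(G_D,G_S)$ of $\tilde\Gamma$ puts each one-way link in exactly one of the two spanning graphs, and each two-way link in both. By \cite[Lemma~2 and Corollary~2]{cros}, generic frameworks are rigid, equivalently infinitesimally rigid, if and only if some decomposition has $G_D$ distance rigid and $G_S$ connected. We then say that $\tilde\Gamma$ is \emph{rigid}.

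\subsection{Some results on distance rigidity}

The distance rigidity matrix $R=R(x)$ of $G$ is defined by $(R\xi)_e=\langle\Delta_ex,\Delta_e\xi\rangle$. Its kernel consists of the \emph{flexes} and its left kernel of the \emph{stresses}. Invertible affine maps of the positions preserve the stresses. For $F\subseteq L$, let $r_x(F)$ be the rank of the rows $R_F(x)$, and let $r_D(F)$ be its generic value. We use two results.
\begin{itemize}
\item[(F1)] If a graph on $n\ge d+2$ vertices is globally rigid at one generic $x$, then it is globally rigid at every generic $x$. It then has, at every generic $x$, a stress whose weighted Laplacian has its kernel spanned by the constants and the $d$ coordinates of $x$ \cite{connelly,ght}.
\item[(F2)] If a polynomial map with integer coefficients takes the same value at a generic point and at a second point, then its differentials at the two points have the same image \cite[Proposition~3.3]{connelly}.
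\end{itemize}

\subsection{Dimension counts}

All sets of configurations below are semialgebraic, and we use standard properties of their dimension \cite{bcr}. A map of rank at most $k$ along a set sends it to a set of dimension at most $k$. Removing a subset of codimension at least two does not disconnect a manifold.

Let $\cP$ be the space of configurations modulo congruence. Let $\cP^\circ$ be the part where the positions affinely span $\R^d$ and linked agents are at distinct positions. It is an analytic manifold of dimension $S_P$, on which $\rho$ is analytic. Its complement has dimension at most $S_P-2$, because flat configurations have codimension $n-d$ in $\cP$ and coincidences have codimension $d$.

The exceptional subsets of $\cP$ that occur below are defined over $\mathbb Q$, and they are unchanged when a fixed vector is added to $\beta$. If such a set has empty interior, it contains no generic configuration.

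\section{Singular configurations}\label{sec:sing}

\subsection{Walls and redundancy}

\begin{definition}
The positions $x$ are \emph{regular} if linked agents are distinct and the framework is infinitesimally rigid. Otherwise they are \emph{singular}. The set of singular positions, and the corresponding subset of $\cP$, are denoted by $\Sigma$. The graph $\Gamma$ is \emph{wall-free} if $\Sigma$ has codimension at least two in $\cX$. An undirected graph is \emph{distance wall-free} if it is infinitesimally distance rigid outside a set of codimension at least two.
\end{definition}

If $\Gamma$ is wall-free and $x(t)$ is a smooth trajectory, then $x(t)+w$ never meets $\Sigma$, for almost every $w\in\cX$. Otherwise $\Sigma$ contains a piece of hypersurface, and an open set of trajectories meets it.

Call \emph{clusters} the components of the graph of two-way links, and let $c+1$ be their number. Let $B$ be the $|L|\times c$ matrix of the map $\eta\mapsto(\Delta_e\eta)_{e\in L}$ on the functions that are constant on each cluster and zero on the first. The rank of its rows in $F$ is denoted by $r_B(F)$. A \emph{tree} is a set of $c$ links with independent rows in $B$, that is, a spanning tree on the clusters. A tree $T$ is \emph{admissible at $x$} if $(G-T,x)$ is infinitesimally distance rigid. It is \emph{admissible} if this holds at generic $x$.

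Let $\cU$ be the set of positions at which some tree is admissible. Equivalently, $x\in\cU$ if some decomposition has $(G_D,x)$ infinitesimally rigid and $G_S$ connected. The set $\cU$ is open and affinely invariant, and it depends only on $\tilde\Gamma$.

\begin{definition}
A link $e\notin T$ is \emph{spare} for an admissible tree $T$ if $G-T-e$ is distance rigid. The multigraph $\tilde\Gamma$ is \emph{redundantly rigid} if each link is spare for some admissible tree.
\end{definition}

When all links are one-way, this means that $\Gamma$ remains rigid after the deletion of any arc.

There are two kinds of walls. The cone of the introduction involves angles and is not affinely invariant. Walls of the second kind lie outside $\cU$. For example, $K_{4,7}$ with two-way links is redundantly rigid in $\R^3$, since $K_{4,6}$ is rigid \cite{bolker}. When its four-vertex side is coplanar, products of affine dependencies of the two sides give three independent stresses, and the rank is at most $25<27$. We shall see that redundancy removes all walls except those of the second kind.

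\subsection{The reduced rigidity matrix}

Let the rows of $W$ form a basis of the stresses of $(G,x)$. For $z\in\C^L$, put
\[
M(z)=W\diag(z)B .
\]
The columns of $W$ indexed by $N\subseteq L$ are independent exactly when $r_x(L\setminus N)=r_x(L)$. By the Cauchy--Binet formula, the $c\times c$ minor of $M(z)$ on the rows $I$ is
\begin{equation}\label{eq:cb}
\sum_{T\text{ tree}}\pm\det W_{I,T}\prod_{e\in T}z_e .
\end{equation}

\begin{lemma}\label{lem:reduce}
Suppose that the lengths $\ell_e=\norm{\Delta_ex}$ are nonzero. Then
\begin{equation}\label{eq:rank}
\rank d\rho=n-1-c+\rank\begin{bmatrix}R&\diag(\ell)B\end{bmatrix}.
\end{equation}
Hence $x$ is regular if and only if $\rank R=S_D$ and $\rank M(\ell)=c$. Every regular $x$ belongs to $\cU$.
\end{lemma}
\begin{proof}
Multiply each row of $d\rho$ by the length of its link. Replace the two rows of each two-way link by their half sum and half difference. The differences have rank $n-1-c$, and they force the variation of $\beta$ to be constant on the clusters. On such variations, modulo a common shift, the other rows are those of the matrix in \eqref{eq:rank}. This matrix has rank $\rank R+\rank M(\ell)$. The last assertion follows from \eqref{eq:cb}.
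\end{proof}

For $A\in GL_d(\R)$, the positions $Ax$ have the same matrix $W$ as $x$. Their lengths are $\sqrt{g(\Delta_ex)}$, where $g$ is the quadratic form $\norm{A\,\cdot\,}^2$. The next lemma applies to the variable $g$ the independence of square roots used in \cite{cros}.

\begin{lemma}\label{lem:codim1}
Let $x\in\cU$ be such that the vectors $\Delta_ex$ are nonzero and pairwise non-parallel. Then $\{A:Ax\in\Sigma\}$ has codimension at least one in $GL_d(\R)$.
\end{lemma}
\begin{proof}
Some minor \eqref{eq:cb} is a nonzero multi-affine polynomial. Suppose that it vanishes at $z_e=\sqrt{g(\Delta_ex)}$ for all positive definite $g$. The complex hyperplanes $g(\Delta_ex)=0$ are distinct, so analytic continuation around them changes the signs of the roots independently. The minor then vanishes at $(\pm\ell_e)_e$ for all choices of signs, and so it is zero, a contradiction. It is therefore a nonzero analytic function of $g$.
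\end{proof}

\subsection{About the need for redundancy}

\begin{lemma}\label{lem:proper}
If $\Gamma$ is strongly connected, the set $\{p:\rho_a(p)\le K\text{ for all }a\}$ is compact in $\cP$ for every $K$. In particular, $\rho$ is proper.
\end{lemma}
\begin{proof}
Each arc lies on a directed cycle, along which the lengths and the pseudoranges have the same sum. The lengths are therefore bounded. The differences $\Delta_a\beta$ are at most $K$ and sum to zero on the cycle, so they are bounded too.
\end{proof}

This compactness allows us to adapt an argument of Hendrickson \cite{hendrickson}.

\begin{lemma}\label{lem:hend}
Let $\Gamma$ be strongly connected and rigid, but not redundantly rigid. Then $\Gamma$ is not wall-free, and none of its generic frameworks is globally rigid.
\end{lemma}
\begin{proof}
Let $e$ be a link that is never spare, and let $a$ be one of its arcs. Define $\rho'$ from $\rho$ by deleting $\rho_a$ if $e$ is one-way, and by replacing the two pseudoranges of $e$ by their difference otherwise. Thus $(\rho',\rho_a)$ carries the same data as $\rho$.

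Repeat the proof of Lemma~\ref{lem:reduce} with the row $e$ removed from $R$ and $B$. It shows that if $d\rho'$ had rank $S_P$ somewhere, $e$ would be spare for some tree. So its rank is at most $S_P-1$ on $\cP^\circ$, with equality at generic points. Let $Z$ consist of $\cP\setminus\cP^\circ$ and the points of smaller rank. Then $\dim\rho'(Z)\le S_P-2$, so the fiber of $\rho'$ through a generic $p$ avoids $Z$. This fiber is a one-dimensional manifold, closed in $\cP$.

The component of $p$ is a circle or a line. In the second case, $\rho_a$ tends to $+\infty$ at both ends, by Lemma~\ref{lem:proper}. Since $p$ is regular, $\rho_a$ has a nonzero derivative at $p$ along this curve. It therefore takes the value $\rho_a(p)$ at a second point, and $(\Gamma,p)$ is not globally rigid.

Moreover, $\rho_a$ has a minimum on the curve, and this point is singular. Hence $\rho'(\Sigma\cap\cP^\circ)$ contains the images of all generic points. It follows that $\dim(\Sigma\cap\cP^\circ)\ge S_P-1$.
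\end{proof}

\section{Characterization of wall-free pseudorange graphs}\label{sec:char}

Fix generic positions $x$ and a rigid $\tilde\Gamma$. We regard the coefficients of a complex quadratic form $g$ in $d$ variables as indeterminates, and set
\[
\cA=\C[g][z_e:e\in L]\big/\big(z_e^2-g(\Delta_ex):e\in L\big).
\]
This ring is graded, with $\deg z_e=1$ and $\deg g=2$. It describes the lengths of the affine images of $x$. It is a relative of the field of \cite{cros} and of the unsquared measurement variety of \cite{ggtz}.

\begin{lemma}\label{lem:ufd}
The ring $\cA$ is a domain, and each of its homogeneous prime ideals of height one is generated by a homogeneous element.
\end{lemma}

The proof, which requires $d\ge3$, is given in the appendix. In geometric terms, a homogeneous hypersurface in the space of lengths is cut out by a single equation. We can therefore restrict this equation to degenerate metrics without losing track of its degree.

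We also need a way to move between trees. Let $f$ be spare for an admissible tree $T$, and suppose that $T'=T+f-e$ is a tree. Then $T'$ is admissible and $e$ is spare for it. We call this step an \emph{exchange}. The next lemma is the closure argument behind Edmonds' matroid partition theorem \cite{edmonds}.

\begin{lemma}\label{lem:exchange}
Let $\tilde\Gamma$ be redundantly rigid, and let $\cT$ be the set of trees obtained from a given admissible tree by exchanges. Then every link is spare for some tree of $\cT$.
\end{lemma}
\begin{proof}
Let $F$ be the set of links that are spare for some tree of $\cT$. Both links involved in an exchange belong to $F$.

If $f$ is spare for $T\in\cT$, the row $B_f$ is a combination of the rows $B_e$, $e\in T$, for which $T+f-e$ is a tree. These links lie in $T\cap F$. So an exchange does not change the span of $T\cap F$ in $B$, and this common span contains $F$. Hence $|T\cap F|=r_B(F)$.

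For every admissible $T$, the stresses of $G-T$ form a space of dimension $\sigma=|L|-c-S_D$. The union of their supports is the set of links spare for $T$. For $T\in\cT$, this set lies in $F\setminus T$, so
\[
r_D(F\setminus T)=|F|-r_B(F)-\sigma .
\]
In an exchange, $F\setminus T$ and $F\setminus T'$ both have the same span in $R$ as $F\setminus(T+f)$. This span is thus common to all of $\cT$. It contains $F$, since each link of $F$ is outside some tree of $\cT$. Hence $r_D(F)=|F|-r_B(F)-\sigma$.

Now let $T^*$ be any admissible tree. The set $F\setminus T^*$ has at least $|F|-r_B(F)$ links and rank at most $r_D(F)$. It carries $\sigma$ independent stresses, and hence all the stresses of $G-T^*$. Every link spare for $T^*$ is therefore in $F$, and $F=L$.
\end{proof}

\begin{lemma}\label{lem:codim2}
Let $\tilde\Gamma$ be redundantly rigid and let $x$ be generic. Then $\{A:Ax\in\Sigma\}$ has codimension at least two in $GL_d(\R)$.
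\end{lemma}
\begin{proof}
If $c=0$, the set is empty. Otherwise, it suffices to show that the ideal of $c\times c$ minors of $M(z)$ has height at least two in $\cA$. Indeed, the singular metrics then lie in a complex variety of codimension two, and $A\mapsto g$ is a submersion onto the positive definite forms.

Suppose not. The ideal is homogeneous, and it is nonzero by Lemma~\ref{lem:codim1}. By Lemma~\ref{lem:ufd}, a homogeneous $P\in\cA$ of some degree $m\ge1$ divides all the minors.

\emph{Metrics of rank one.} Let $h$ be a linear form on $\C^d$ with indeterminate coefficients, and put $h_e=h(\Delta_ex)$. The $h_e$ are pairwise non-proportional. For $N\subseteq L$, define a graded homomorphism $\pi_N:\cA\to\C[h]$ by
\[
g\mapsto h^2,\qquad z_e\mapsto-h_e\ \ (e\in N),\qquad z_e\mapsto h_e\ \ (e\notin N).
\]
The velocities $\xi_v=\eta_vh$ satisfy $(R\xi)_e=h_e\Delta_e\eta$. Hence $W\diag(h_e)B=0$, and
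\[
\pi_N(M)=-2\,W_N\diag(h_e)_{e\in N}\,B_N ,
\]
where $W_N$ and $B_N$ keep the columns and the rows indexed by $N$.

Suppose that $G-N$ is distance rigid and that $N$ contains a tree. Then $W_N$ has a left inverse. For every tree $T\subseteq N$, the product $\prod_{e\in T}h_e$ is therefore a linear combination of minors of $\pi_N(M)$, and $\pi_N(P)$ divides it. Consequently,
\begin{equation}\label{eq:J}
\pi_N(P)=\kappa_N\prod_{e\in J(N)}h_e,\qquad \kappa_N\ne0,\quad |J(N)|=m,
\end{equation}
where the set $J(N)$ is contained in every tree of $N$.

\emph{Invariance under exchanges.} Let $f$ be spare for an admissible tree $T$, and let $N=T+f$. Equation \eqref{eq:J} applies to both $T$ and $N$, and $\pi_T(P)\equiv\pi_N(P)$ modulo $h_f$. Take $e\in J(N)$. By unique factorization in $\C[h]/(h_f)$, the form $h_e$ is proportional modulo $h_f$ to $h_{e'}$ for some $e'\in J(T)$.

If $e'\ne e$, the vectors $\Delta_ex$, $\Delta_{e'}x$, $\Delta_fx$ are linearly dependent. Since $x$ is generic and $d\ge3$, the three links form a triangle. Then $B_f=\pm B_e\pm B_{e'}$, and $T+f-e$ is a tree of $N$ that avoids $e$. This contradicts $e\in J(N)$. Thus $J(N)\subseteq J(T)$, and equality holds because both sets have $m$ elements.

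An exchange leaves $N$ unchanged, so $J(T)$ is the same for all trees of a class $\cT$ as in Lemma~\ref{lem:exchange}. A link of this nonempty set belongs to every tree of $\cT$, and it is spare for none. This contradicts Lemma~\ref{lem:exchange}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $d\ge3$ and $n\ge d+2$, and let $\tilde\Gamma$ be redundantly rigid. For every orientation, $\Sigma\cap\cU$ has codimension at least two. Thus, outside a set of codimension at least two, a framework is infinitesimally rigid if and only if some decomposition has $(G_D,x)$ infinitesimally distance rigid and $G_S$ connected.
\end{theorem}
\begin{proof}
The map $(x,A)\mapsto Ax$ is a surjective submersion from $\cX\times GL_d(\R)$ to $\cX$. So $\Sigma\cap\cU$ has the same codimension as its preimage. We examine the fibers of this preimage over $x$, which are empty for $x\notin\cU$.

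The positions with a zero link vector or two parallel link vectors have codimension $d-1\ge2$. Over all other positions, the fiber has codimension at least one by Lemma~\ref{lem:codim1}. The positions where it has codimension exactly one form a semialgebraic set. By Lemma~\ref{lem:codim2}, this set contains no generic point, so it has codimension at least one. Over the remaining positions, the fiber has codimension at least two. In all three cases the total codimension is at least two.

The last assertion follows, since $\cX\setminus\cU\subseteq\Sigma$ by Lemma~\ref{lem:reduce}.
\end{proof}

This answers the question of the introduction.

\begin{corollary}\label{cor:char}
For a rigid $\tilde\Gamma$, the following are equivalent.
\begin{enumerate}
\item Every orientation is wall-free.
\item Some strongly connected orientation is wall-free.
\item $\tilde\Gamma$ is redundantly rigid, and $\cX\setminus\cU$ has codimension at least two.
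\end{enumerate}
\end{corollary}
\begin{proof}
The graph $G$ is distance rigid, hence $2$-connected, so it has a strongly connected orientation \cite{robbins}. Thus 1 implies 2. Lemmas~\ref{lem:reduce} and~\ref{lem:hend} show that 2 implies 3. Theorem~\ref{th:main} shows that 3 implies 1.
\end{proof}

In particular, one connected graph is enough to synchronize the clocks without creating any wall.

\begin{corollary}\label{cor:decomp}
Suppose that $\tilde\Gamma$ has a decomposition with $G_D$ distance wall-free and $G_S$ connected. Then every orientation is wall-free. The condition on $G_D$ holds whenever $G_D-v$ is distance rigid for every vertex $v$.
\end{corollary}
\begin{proof}
The set $\cX\setminus\cU$ has codimension at least two, so only redundancy has to be checked. Apply Lemma~\ref{lem:hend} to $G_D$ with all its links made two-way. It shows that $G_D-f$ is rigid for every link $f$. Choose a tree $T$ in $G_S$. Every link outside $T$ is spare for $T$. For $e\in T$, the connected graph $G_D$ has a link $f$ such that $T+f-e$ is a tree, and $e$ is spare for this tree.

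Now suppose that every $G_D-v$ is rigid. Then all degrees in $G_D$ are at least $d+1$. Consider a smooth piece of hypersurface in $\cX$, and a vertex $v$ at which its normal has a nonzero component. The piece contains a point where the positions of the other agents are generic. At this point $G_D-v$ is infinitesimally rigid and the neighbors of $v$ affinely span $\R^d$, so $G_D$ is infinitesimally rigid. Hence no such piece is singular.
\end{proof}

\section{Global rigidity of strongly connected networks}\label{sec:global}

In the known example where global rigidity is not generic \cite[Fig.~2]{cros}, one agent only listens, and the second solution escapes to infinity. Lemma~\ref{lem:proper} rules this out for strongly connected graphs. Solutions might still appear in pairs at singular configurations, and Theorem~\ref{th:main} lets us control this. The next proof uses the classical averaging technique \cite{cw}: if $\xi$ is a flex at $x$, then $x+\xi$ and $x-\xi$ have the same edge lengths.

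\begin{lemma}\label{lem:image}
If $\tilde\Gamma$ is redundantly rigid and $G$ is globally distance rigid, then $\dim\rho(\Sigma)\le S_P-2$.
\end{lemma}
\begin{proof}
Stratify the singular positions, modulo isometries, into analytic semialgebraic manifolds on which all the ranks $r_x(F)$ are constant. By Theorem~\ref{th:main}, only the strata of codimension one that lie in $\cP^\circ$ and outside $\cU$ need attention. Let $D\subset\cX$ be the hypersurface corresponding to such a stratum. No tree is admissible on $D$. By the matroid union theorem \cite{oxley}, some $F\subseteq L$ satisfies
\begin{equation}\label{eq:union}
|L\setminus F|+r_x(F)+r_B(F)\le S_D+c-1\qquad(x\in D).
\end{equation}

Suppose first that $\ker R_F(x)$ is tangent to $D$ at every point. Then $R_F$ has rank $r_x(F)-1$ on the tangent space of $D$. The computation of \eqref{eq:rank}, together with \eqref{eq:union}, shows that $\rho$ has rank at most $S_P-2$ on $D\times\R^V$, as required.

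It remains to exclude that $\ker R_F(x_0)$ is transversal to $D$ at some $x_0$. The pairs $(x,\xi)$ with $x\in D$ and $\xi\in\ker R_F(x)$ form a manifold of dimension $2nd-1-r_x(F)$. Near $(x_0,0)$, the map $(x,\xi)\mapsto x+\xi$ would be a submersion. Infinitesimal isometries are tangent to $D$, so they form a proper subbundle. We can therefore choose a pair near $(x_0,0)$ such that $y=x+\xi$ is generic and $\xi$ is not an infinitesimal isometry.

The fiber of the submersion over $y$ has dimension $nd-1-r_x(F)$. The map $(x,\xi)\mapsto x-\xi$ sends it injectively to positions having the same lengths as $y$ on $F$. As $y$ is generic, these positions form a set of dimension $nd-r_D(F)$. Hence $r_D(F)\le r_x(F)+1$, and \eqref{eq:union} gives
\[
|L\setminus F|+r_D(F)+r_B(F)\le S_D+c .
\]
If a link $e$ were outside $F$, redundancy would provide a tree and a disjoint rigid subgraph in $L-e$. This would give $S_D+c\le|L\setminus F|-1+r_D(F)+r_B(F)$, a contradiction. So $F=L$. But then $x+\xi$ is generic, has the same lengths as $x-\xi$ on $G$, and is not congruent to it. This contradicts (F1).
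\end{proof}

\begin{theorem}\label{th:generic}
Let $d\ge3$ and $n\ge d+2$, and let $\Gamma$ be strongly connected. Suppose that a generic framework with positions $x$ is globally rigid. Then so is every generic framework whose positions lie in the connected component of $\cU$ containing $x$, and so is every generic affine image. If $\cX\setminus\cU$ has codimension at least two, in particular if $\Gamma$ is wall-free, then all generic frameworks of $\Gamma$ are globally rigid.
\end{theorem}
\begin{proof}
The graph is rigid, and it is redundantly rigid by Lemma~\ref{lem:hend}. The distance framework $(G,x)$ is globally rigid, since a second realization with the same biases would have the same pseudoranges. By (F1) and Lemmas~\ref{lem:proper} and~\ref{lem:image}, the set $K=\rho(\Sigma)$ is closed and has dimension at most $S_P-2$. Put $\cP'=\cP\setminus\rho^{-1}(K)$. Then $\rho:\cP'\to\R^E\setminus K$ is a proper analytic immersion, and $\cP'$ contains all generic configurations.

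Let $p_1\in\cP'$, and let $p_1,\dots,p_k$ be its fiber. The preimage of a small ball around $\rho(p_1)$ is a disjoint union of neighborhoods $O_i$ of the $p_i$. Each $O_i$ is embedded by $\rho$ onto a closed connected analytic submanifold of the ball. Two such submanifolds either coincide or meet in a nowhere dense subset. Let $\nu(p_1)$ be the number of indices $i$ with $\rho(O_i)=\rho(O_1)$. The function $\nu$ is constant on $O_1$, so it is locally constant on $\cP'$. It equals the cardinality of the fiber outside a nowhere dense set, and hence at all generic configurations.

Let $C$ be the component of $\cU$ containing $x$. The configurations with positions in $C$ form a connected manifold in $\cP$. The set $\rho^{-1}(K)$ has codimension at least two in it. This holds for its singular points by Theorem~\ref{th:main}, and for its regular points because $\rho$ is an immersion there. Its complement is connected, so $\nu=1$ throughout that complement. This proves the first assertion.

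The component $C$ is invariant under affine maps of positive determinant, and reflections preserve global rigidity. Finally, $C=\cU$ if $\cX\setminus\cU$ has codimension at least two.
\end{proof}

\section{Orienting a network for global rigidity}\label{sec:orient}

By Theorem~\ref{th:generic}, one generic globally rigid framework gives many. We construct one close to a line. In this section, $(G_D,G_S)$ is a decomposition of $\tilde\Gamma$ with $G_D$ globally distance rigid and $G_S$ connected. Given an ordering $1,\dots,n$ of the agents, we direct the links of $G_D$ \emph{forward} and those of $G_S$ \emph{backward}. Two-way links receive both directions, so this defines an orientation $\Gamma$ of $\tilde\Gamma$.

\begin{lemma}\label{lem:order}
There is an ordering such that $\Gamma$ is strongly connected, $1n$ is a forward arc, and every forward arc lies on a forward path from $1$ to $n$.
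\end{lemma}
\begin{proof}
The graph $G_D$ is $2$-connected. It thus has an ordering in which $1$ and $n$ are adjacent and every other vertex has an earlier and a later neighbor \cite{lec}. This gives the last two properties, and every agent reaches $n$.

Let $X$ be the set reachable from $n$, and suppose that $X\ne V$. Move $X$ to the end of the ordering, keeping the relative orders inside $X$ and outside it. No arc left $X$, so the forward arcs are unchanged, and the agents $1$ and $n$ remain first and last. The links of $G_S$ between $X$ and its complement now leave $X$, and there is at least one of them. The reachable set has grown. We repeat until it is $V$.
\end{proof}

\begin{lemma}\label{lem:base}
For this orientation, some regular framework is globally rigid.
\end{lemma}
\begin{proof}
Write positions as $(s,y)$, with $s_v\in\R$ and $y_v\in\R^{d-1}$. Start from generic positions $x^0=(s^0,y^0)$ with $s^0_1<\dots<s^0_n$. Translate them and subtract from $y^0$ a multiple of $s$, to obtain $x=(s,y)$ with $x_1=0$ and $y_n=0$. The framework $(G_D,x)$ is infinitesimally rigid. Let $p^\epsilon$ have positions $(s,\epsilon y)$ and biases $-s$. We show that $p^\epsilon$ is suitable for small $\epsilon>0$.

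\emph{Equivalent configurations are nearly collinear.} Up to congruence, any configuration has positions $(s',\epsilon y')$ and biases $-s'-\epsilon^2\gamma'$, with $s'_1=\gamma'_1=0$, $y'_1=y'_n=0$ and $s'_n\ge0$. Its pseudoranges are $u'_a-\epsilon^2\Delta_a\gamma'$, where $u'_a=\ell'_a-\Delta_as'\ge0$ and $\ell'_a$ is the length of the arc. Note that
\begin{equation}\label{eq:u}
\epsilon^2\norm{\Delta_ay'}^2=u'_a\,(u'_a+2\Delta_as').
\end{equation}
The pseudoranges $u_a$ of $p^\epsilon$ are $O(\epsilon^2)$ on forward arcs and $-2\Delta_as+O(\epsilon^2)$ on backward arcs.

Assume that the configuration is equivalent to $p^\epsilon$. By Lemma~\ref{lem:proper}, $s'$ is bounded uniformly in $\epsilon$. On the forward arc $1n$ we have $u=u'=0$, so $\gamma'_n=0$. Along any forward path from $1$ to $n$, the nonnegative $u'_a$ then have the same sum as the $u_a$. Hence $u'_a=O(\epsilon^2)$ on all forward arcs. It follows that $\gamma'$ is bounded and, by \eqref{eq:u}, that $y'$ is bounded.

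On a backward arc, $u'_a=-2\Delta_as+O(\epsilon^2)$ stays away from zero. Equation \eqref{eq:u} gives $\Delta_as'=\Delta_as+O(\epsilon^2)$. Since $G_S$ is connected, $s'\to s$ as $\epsilon\to0$.

\emph{The limit problem.} Divide the forward pseudoranges by $\epsilon^2$. The measurement map becomes the map $\Phi_\epsilon(s',y',\gamma')$ with components
\[
\frac{\norm{\Delta_ay'}^2}{\ell'_a+\Delta_as'}-\Delta_a\gamma'\ \ \text{(forward)},\qquad
\ell'_a-\Delta_as'-\epsilon^2\Delta_a\gamma'\ \ \text{(backward)}.
\]
It is analytic in all its variables, including $\epsilon$, near $\epsilon=0$ and $s'=s$. Any limit $(s,\bar y,\bar\gamma)$ of equivalent configurations therefore satisfies
\begin{equation}\label{eq:limit}
\norm{\Delta_e\bar y}^2-2\Delta_es\,\Delta_e\bar\gamma=\norm{\Delta_ey}^2\qquad(e\in G_D).
\end{equation}

We solve \eqref{eq:limit} by Connelly's stress argument \cite{connelly}. Consider the polynomial map
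\[
\Psi(s,y,\gamma)=\Big(s,\ \big(\norm{\Delta_ey}^2-2\Delta_es\,\Delta_e\gamma\big)_{e\in G_D}\Big).
\]
Replacing $y$ by $y+sb$ and $\gamma$ by $\gamma+\langle b,y\rangle+\norm b^2s/2$ does not change $\Psi$. So \eqref{eq:limit} gives $\Psi(s^0,y^0,\gamma^0)=\Psi(s^0,\bar y,\gamma^1)$ for some $\gamma^0$ and $\gamma^1$. Adding the same vector to both, we may assume that the first point is generic.

By (F2), the two differentials have the same image. Restricting them to variations that fix $s$, we see that every stress of $(G_D,x^0)$ is a stress of $(G_D,(s^0,\bar y))$. By (F1), $\bar y$ is an affine image of $x$. Since $\bar y_1=\bar y_n=0$, we have $\bar y_v=Qy_v$ for a square matrix $Q$.

Equation \eqref{eq:limit} now says that $(-2\bar\gamma,(Q^\intercal Q-I)y)$ is a flex of $(G_D,x)$. It vanishes at the agents $1$ and $n$, so it is an infinitesimal rotation about the first axis. Thus $\bar\gamma=0$, and the symmetric matrix $Q^\intercal Q-I$ is skew-symmetric. So $Q$ is orthogonal.

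\emph{Local uniqueness.} Let $(\dot s,\dot y,\dot\gamma)$ respect the normalization and lie in the kernel of $d\Phi_0$ at $(s,y,0)$. The backward arcs give $\dot s=0$. The forward arcs then say that $(-\dot\gamma,\dot y)$ is a flex of $(G_D,x)$, and the arc $1n$ gives $\dot\gamma_n=0$. This flex is again a rotation about the first axis.

Choose a slice through $(s,y,0)$ transversal to these rotations. On a neighborhood of this point in the slice, independent of small $\epsilon$, the map $\Phi_\epsilon$ is an injective immersion. In particular, $p^\epsilon$ is regular. By the two previous steps, for small $\epsilon$ every configuration equivalent to $p^\epsilon$ is congruent to one in this neighborhood. It is therefore congruent to $p^\epsilon$.
\end{proof}

\begin{theorem}\label{th:orient}
Let $d\ge3$ and $n\ge d+2$. Suppose that $\tilde\Gamma$ has a decomposition with $G_D$ globally distance rigid and $G_S$ connected. Then there are a strongly connected orientation and a component of $\cU$ over which all generic frameworks are globally rigid. If $G_D$ is also distance wall-free, then this orientation is wall-free and all its generic frameworks are globally rigid.
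\end{theorem}
\begin{proof}
Take the orientation of Lemma~\ref{lem:order} and the configuration of Lemma~\ref{lem:base}. The map $\rho$ is proper, this configuration is alone in its fiber, and $\rho$ is injective near it. All nearby frameworks are therefore globally rigid, and some of them are generic. We conclude with Theorem~\ref{th:generic} and Corollary~\ref{cor:decomp}.
\end{proof}

If $G_D-v$ is rigid for every $v$, then $G_D$ is globally rigid by a theorem of Tanigawa \cite{tanigawa}, and it is distance wall-free by Corollary~\ref{cor:decomp}. For example, in $\R^3$, place $n\ge7$ agents in a cyclic order and join each one to its three successors. Deleting a vertex leaves a graph containing the cube of a path, which is rigid. Add any spanning tree. The resulting $4n-1$ pseudoranges are only six more than the minimum $S_P$ needed for rigidity. They are wall-free for every orientation. For the orientation of Lemma~\ref{lem:order}, they also determine every generic configuration up to congruence.

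\section{Conclusion}\label{sec:conc}

In dimension at least three, the clocks of a redundantly rigid network create no walls. Up to codimension two, its singular configurations are described by distance rigidity and do not depend on the directions of the arcs. For strongly connected graphs, this makes global rigidity of generic frameworks affinely invariant, and generic in the absence of walls.

Three questions remain open. The first is the planar case, where the proof of Lemma~\ref{lem:ufd} fails. The second is whether global rigidity of a strongly connected graph can change from one component of $\cU$ to another. The third is the conjecture of \cite{cros} for orientations other than those of Section~\ref{sec:orient}.

\appendix
\section{Proof of Lemma~\ref{lem:ufd}}

We use a theorem of Grothendieck \cite[Expos\'e~XI, Corollaire~3.14]{sga2}: a Noetherian local complete intersection whose localizations of dimension at most three are factorial is itself factorial.

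\begin{proof}
The ring $\cA$ is free of finite rank over $\C[g]$. It is thus a complete intersection of dimension $\binom{d+1}{2}$.

We first check that any four of the linear forms $g\mapsto g(\Delta_ex)$ are independent. Among four links of a simple graph, three form a forest. Their vectors $w_1,w_2,w_3$ are linearly independent, since $x$ is generic and $d\ge3$. A relation between the four forms would read
\[
w_4w_4^\intercal=\sum_{i\le3}\mu_iw_iw_i^\intercal .
\]
The rank of the right-hand side is the number of nonzero $\mu_i$. So $w_4$ would be parallel to one of the $w_i$, which is impossible.

The differentials $2z_e\,dz_e-dg(\Delta_ex)$ of the defining equations are dependent only where the forms $g(\Delta_ex)$ with $z_e=0$ are dependent. At such a point, at least four independent forms vanish. Since $\cA$ is finite over $\C[g]$, its singular locus has codimension at least four. Its localizations of dimension at most three are therefore regular, and hence factorial.

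By Grothendieck's theorem, the localization $\cA_{\mathfrak m}$ at the maximal homogeneous ideal $\mathfrak m$ is factorial. The associated primes of $\cA$ are homogeneous, so $\cA$ embeds in $\cA_{\mathfrak m}$ and is a domain. A homogeneous prime $\mathfrak p$ of height one becomes principal in $\cA_{\mathfrak m}$. Thus $\mathfrak p/\mathfrak m\mathfrak p$ has dimension one. By the graded Nakayama lemma, $\mathfrak p$ is generated by one homogeneous element.
\end{proof}

\end{document}
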